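\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{Exact Rates for the Augmented Lagrangian Method in Continuous-Time Programming with Subanalytic Data and Generic Right-Hand Side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the safeguarded augmented Lagrangian method of do Monte, Moreira and de Oliveira for continuous-time programs, with subproblems solved to global optimality. The data are subanalytic and satisfy a coercivity condition. For almost every constant right-hand side that makes the problem feasible, the method is governed by one rational number $\alpha\in[0,2]$, a H\"older exponent in time of the optimal running cost. If $\alpha=2$, the penalty parameter $\rho_k$ is eventually constant. If $\alpha<2$, it grows geometrically, and the feasibility and complementarity residual has the exact order $\rho_k^{-1/(2-\alpha)}$. For $\alpha>1$ we assume that the safeguards exceed the optimal multiplier. For $1\le\alpha<2$ the lower bounds assume a Lipschitz initial multiplier and a large initial penalty parameter. No constraint qualification is imposed. Every rational $\alpha\in[0,2)$ occurs for polynomial data on an open set of right-hand sides, and $\alpha=1$ occurs for linear programs. Thus the generic boundedness of the penalty parameter in finite dimensions does not extend to continuous time.

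\textbf{Keywords:} Continuous-time programming, Augmented Lagrangian method, Lower bounds, Penalty parameter, Subanalytic functions.
\end{abstract}

\section{Introduction}

Continuous-time programming goes back to Bellman's work on bottleneck processes \cite{Bellman}. For nonlinear problems posed in $L^\infty$ with pointwise constraints, do Monte, Moreira and de Oliveira \cite{MMO} recently introduced asymptotic Karush-Kuhn-Tucker (AKKT) conditions and a safeguarded augmented Lagrangian method. Their Theorems 4.1 and 4.2 state that an almost everywhere limit of the iterates is stationary for the infeasibility measure, and is an AKKT solution if it is feasible. An associated constraint qualification is studied in \cite{MMO2}. These results give no rate, and they leave open whether the penalty parameter stays bounded.

A bounded penalty parameter is the main advantage of multiplier methods over the quadratic penalty method. In finite dimensions it is guaranteed when the iterates converge to a solution satisfying suitable regularity and second-order conditions, and the safeguards are wide enough \cite{ABMS,BFM}. Such conditions hold for almost every perturbation of the problem \cite{SR,DIL}. Kanzow and Steck \cite{KS} obtain boundedness in Banach spaces under a local error bound. For recent developments of the finite-dimensional theory, see \cite{BDM,KK}.

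There are reasons to expect different behavior in continuous time. A continuous-time program is a one-parameter family of nonlinear programs, and Jongen, Jonker and Twilt \cite{JJT} showed that such families have singularities which survive perturbation. In the related field of state-constrained optimal control, Hinterm\"uller, Schiela and Wollner \cite{HSW} bound the constraint violation of a penalty method in terms of H\"older regularity. Karl, Neitzel and Wachsmuth \cite{KNW} observe numerically that a multiplier method needs larger penalties on finer meshes. We know of no earlier matching upper and lower bounds for the adaptive method on a general class of continuous-time problems.

The purpose of this paper is to prove such bounds. We consider coercive problems with subanalytic data, a generic constant right-hand side, and globally solved subproblems. Let $e_k$ be the residual that the method tests before raising the penalty parameter $\rho_k$. Let $\alpha\in[0,2]$ be the least H\"older exponent of the optimal running cost, where singular times that do not move with the right-hand side are disregarded. Theorem \ref{main} states that
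$$
\rho_k \text{ is eventually constant if } \alpha=2,
\qquad
\rho_k\to\infty \ \text{ and } \ e_k\asymp\rho_k^{-1/(2-\alpha)} \text{ if } \alpha<2 .
$$
For $\alpha<1$ this holds for all choices of the algorithmic parameters. For $\alpha>1$ the safeguards must exceed the optimal multiplier. For $1\le\alpha<2$ the lower bounds are proved for a Lipschitz initial multiplier and a large initial penalty parameter. At nonconvex singularities, Theorem \ref{free} gives a lower bound that no choice of multipliers avoids, and Corollary \ref{mesh} shows that the penalty parameter cannot be bounded independently of the mesh.

The analysis of the method through the perturbation function is classical \cite{R74,Bertsekas}. In particular, Rockafellar \cite{R74} characterized exactness at a finite penalty by a quadratic minorant of this function. One step below adapts the nonexpansiveness of the multiplier update in convex programming \cite{R76}, and proximal point rates under power growth go back to Luque \cite{Luque}. Our additional observation is that, for a generic right-hand side, the singularities of the perturbation function can be read off from the optimal cost as a function of time. We then show that the iteration cannot resolve them below a definite scale.

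Section \ref{prelim} fixes the setting and defines $\alpha$. Section \ref{value} describes the value function. Section \ref{alm} proves the bounds, Section \ref{appl} contains examples, and Section \ref{concl} closes with the limitations of the results.

\section{Preliminaries}\label{prelim}

Let $q=p+m$ and $K=\{0\}^p\times\mathbb R^m_-$. Let $\phi:\mathbb R^n\times[0,T]\to\mathbb R$ and $G=(h,g):\mathbb R^n\times[0,T]\to\mathbb R^q$. For $b=(b_h,b_g)\in\mathbb R^q$, consider
$$
\begin{array}{ll}
\text{minimize} & \displaystyle\int_0^T\phi(x(t),t)\,dt\\[1mm]
\text{subject to} & h(x(t),t)=b_h,\quad g(x(t),t)\le b_g \quad\text{a.e. } t\in[0,T],\\
& x\in L^\infty([0,T];\mathbb R^n).
\end{array}
\eqno{(\mathrm{CTP}_b)}
$$
The problem of \cite{MMO} is the case $b=0$. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive constants that may change from line to line. The following hypotheses hold throughout.
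\begin{itemize}
\item[(A1)] $\phi$ and $G$ are continuous in $x$. On every compact box in $\mathbb R^n\times[0,T]$ they are bounded and have subanalytic graphs.
\item[(A2)] For every $\rho>0$, $\phi(x,t)+\rho\dist(G(x,t),K)^2\to\infty$ as $|x|\to\infty$, uniformly in $t$.
\end{itemize}
Hypothesis (A1) covers real analytic data. It also covers locally bounded semialgebraic data that are continuous in $x$, so jumps in $t$ are allowed.

The \emph{value function} and the \emph{optimal running cost} are
$$
W(y,t)=\inf\{\phi(x,t): G(x,t)-y\in K\},\qquad V_b(t)=W(b,t).
$$

\begin{remark}\label{basic}
If $G(x,t)-y\in K$, then $\dist(G(x,t),K)\le|y|$. Hence, for every $\varepsilon>0$, the hypotheses give
\begin{equation}\label{below}
W(y,t)\ge -C_\varepsilon-\varepsilon|y|^2 .
\end{equation}
For $j\in\mathbb N$, the points $x$ with $\phi(x,t)\le j$ and $G(x,t)-y\in K$ for some $(y,t)\in[-j,j]^q\times[0,T]$ lie in a fixed box. It follows that $W(\cdot,t)$ is lower semicontinuous, and that $W_j=\min\{W,j\}$ is bounded and subanalytic on $[-j,j]^q\times[0,T]$. If $(\mathrm{CTP}_b)$ is feasible, then $V_b$ is essentially bounded.
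\end{remark}

\begin{definition}
The \emph{order} of $V_b$ at $t_*\in(0,T)$ is the supremum of the $a\in[0,2]$ such that
$$
V_b(t_*+s)=V_b(t_*)+\omega s+O(|s|^a)\quad\text{as } s\to0,\ \text{ for some }\omega\in\mathbb R .
$$
The time $t_*$ is \emph{movable} if there are $y$ arbitrarily close to $b$ for which $V_y$ is finite and analytic near $t_*$. The number $\alpha(b)$ is the infimum of the orders of $V_b$ at the movable times.
\end{definition}

For example, a jump has order $0$ and a corner has order $1$. We use two published facts about a bounded subanalytic function $F$ on $Q\times[0,T]$, where $Q\subset\mathbb R^q$ is a compact box.
\begin{itemize}
\item[(F1)] \emph{Analytic cell decomposition} \cite{DM}. Up to a null set, $Q$ is a finite union of open subanalytic sets $U$ with the following property. There are analytic subanalytic functions $0=\sigma_0<\dots<\sigma_d=T$ on $U$ such that $F$ is analytic between consecutive graphs and each $y\mapsto F(y,\sigma_i(y))$ is analytic.
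\item[(F2)] \emph{Puiseux's theorem with parameters} (Paw{\l}ucki \cite{Paw}; see also \cite[Sect.~1.8]{Val}). There are an integer $\ell\ge1$ and a relatively closed null subset of $U$ such that, for $b\in U$ outside it, each function $(y,r)\mapsto F(y,\sigma_i(y)\pm r^\ell)$, with $r>0$ small, extends analytically to a neighborhood of $(b,0)$.
\end{itemize}
Here and below, only the sign pointing into $[0,T]$ is used for $i=0$ and $i=d$.

\section{The Value Function}\label{value}

This section gives a normal form for $W$ near the segment $\{b\}\times[0,T]$.

\begin{theorem}\label{structure}
For almost every $b$ for which $(\mathrm{CTP}_b)$ is feasible, there are a closed ball $Y$ centered at $b$, numbers $\delta>0$ and $\ell\in\mathbb N$, and functions $0=\sigma_0<\dots<\sigma_d=T$ analytic near $Y$, with the following properties.
\begin{itemize}
\item[(a)] Each $\sigma_i$ is either constant or \emph{moving}, which means that $\nabla\sigma_i\ne0$ on $Y$. Off their graphs, $W$ is finite and analytic on $Y\times[0,T]$.
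\item[(b)] For $y\in Y$ and $0<s\le\delta$, we have $W(y,\sigma_i(y)\pm s)=F_i^\pm(y,s^{1/\ell})$, with $F_i^\pm$ analytic near $Y\times[0,\delta^{1/\ell}]$.
\item[(c)] For each moving $\sigma_i$ there is a rational $\alpha_i\in[0,2]$ such that
\begin{equation}\label{normal}
W(y,t)=A(y,t)+E(y,t-\sigma_i(y))\quad\text{for } y\in Y,\ |t-\sigma_i(y)|\le\delta .
\end{equation}
Here $A$ is analytic, $E(y,0)=0$, and $E(y,s)=|s|^{\alpha_i}R^\pm(y,|s|^{1/\ell})$ for $\pm s>0$, with $R^\pm$ analytic near $Y\times[0,\delta^{1/\ell}]$. Put $c_\pm=R^\pm(b,0)$. If $\alpha_i<2$, the \emph{profile}
$$
f(0)=0,\qquad f(s)=c_\pm|s|^{\alpha_i}\quad(\pm s>0)
$$
is not a linear function.
\item[(d)] For each moving $\sigma_i$, every coefficient of a noninteger power of $|s|$ below $2$ in the expansions of $E$ is either identically zero or nonzero at $b$.
\item[(e)] $\alpha(b)$ is the least $\alpha_i$ over the moving $\sigma_i$, and equals $2$ if there are none.
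\end{itemize}
\end{theorem}

\begin{proof}
Apply (F1) and (F2) to each $W_j$. Locally in $y$, outside a null set, we obtain
$$
W_j(y,\sigma_i(y)+s)=\sum_{l\ge0}a_l^\pm(y)|s|^{l/\ell}\quad(\pm s>0\text{ small}),
\qquad W_j(y,\sigma_i(y))=a(y),
$$
with analytic coefficients. For $0<i<d$, call the following functions \emph{singular coefficients}: $a_0^\pm-a$, of order $0$; $a_\ell^++a_\ell^-$, of order $1$; and $a_l^\pm$, of order $l/\ell$, for $l/\ell\in(0,2)\setminus\{1\}$.

Cover the domains of these expansions by countably many balls. From each ball remove the zero set of every singular coefficient, and of every $|\nabla\sigma_i|^2$, that does not vanish identically there. The union over $j$ of all excluded sets is null.

Let $b$ lie outside this union, with $(\mathrm{CTP}_b)$ feasible. Choose $j>|b|$ with $V_b\le j-1$ almost everywhere. By (F2), $W_j$ extends continuously to the closure of each band between consecutive graphs, for $y$ near $b$. So $W_j\le j-\frac12$ off the graphs for $y$ near $b$, and $W=W_j$ there. A point on a moving graph is a limit of points off the graphs with the same $t$. Lower semicontinuity therefore gives $W=W_j$ on the moving graphs too. For $Y$ and $\delta$ small, this proves (a) and (b).

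For a moving $\sigma_i$, let $\alpha_i$ be the least order of a singular coefficient that is not identically zero, or $2$ if there is none. Take $A=a(y)$ if $\alpha_i\le1$, and $A=a(y)+a_\ell^+(y)(t-\sigma_i(y))$ otherwise. Then (c) and (d) follow from the choice of $b$.

Times other than the $\sigma_i(b)$ are movable and have order $2$. If $\sigma_i$ is moving, then $\sigma_i(b)$ is movable by (a) and has order $\alpha_i$ by (c). Finally, suppose that a constant $\sigma_i$ is a movable time. Then its singular coefficients vanish at points arbitrarily close to $b$, hence at $b$. Thus $W_j(b,\cdot)$ has order $2$ there and, being less than $j$, equals $V_b$ nearby. This proves (e).
\end{proof}

We call $b$ \emph{regular} if $(\mathrm{CTP}_b)$ is feasible and (a)--(e) hold. From now on $b$ is regular and $\alpha=\alpha(b)$. Differentiating the formula for $E$ gives, for $s\neq0$,
\begin{align}
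&|\nabla_y^{\,j}\partial_s^{\,l}E(y,s)|\le C|s|^{\alpha_i-l} && (j+l\le2),\label{E1}\\
&\partial_s^{\,l}E(y,s)=f^{(l)}(s)+o(|s|^{\alpha_i-l}) \ \text{ as } (y,s)\to(b,0) && (l=0,1).\label{E2}
\end{align}

\begin{lemma}\label{holder}
After shrinking $Y$, the following hold uniformly for $t\notin\{\sigma_i(b)\}_i$. If $0<\alpha\le1$, then $W(\cdot,t)$ is $\alpha$-H\"older on $Y$. If $\alpha>1$, then $\nabla_yW(\cdot,t)$ exists, is bounded and is $(\alpha-1)$-H\"older on $Y$.
\end{lemma}

\begin{proof}
Arrange that $|\sigma_i(y)-\sigma_i(b)|\le\delta/4$ on $Y$. For $t$ at distance at least $\delta/2$ from all $\sigma_i(b)$, use (a) and compactness. Near a constant $\sigma_i$, the first two derivatives in $y$ are bounded by (b). Near a moving $\sigma_i$, use \eqref{normal} and $\alpha_i\ge\alpha$. The function $E$ is continuous across $s=0$, and so are its first derivatives if $\alpha>1$. Integrating \eqref{E1} gives the H\"older bounds.
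\end{proof}

The \emph{optimal multiplier} is $\bar\lambda(t)=-\nabla_yW(b,t)$. It is defined at all but finitely many times, and it is bounded if $\alpha>1$.

\section{The Augmented Lagrangian Method}\label{alm}

For $\lambda=(u,v)\in\mathbb R^p\times\mathbb R^m_+$ and $\rho>0$, the augmented Lagrangian and the \emph{residual} at $x$ are
\begin{align*}
L_\rho(x,\lambda,t)&=\phi(x,t)+\frac\rho2\dist\big(G(x,t)-b+\lambda/\rho,\,K\big)^2,\\
z&=\big(h(x,t)-b_h,\ \max\{g(x,t)-b_g,\,-v/\rho\}\big).
\end{align*}
We study Algorithm 1 of \cite{MMO}, with exact subproblem solutions and without a stopping test.

\medskip
\noindent\textbf{Algorithm 1.} Choose $M,N\ge0$, $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$ and $e_0\ge0$. Let $B=[-M,M]^p\times[0,N]^m$, and choose a measurable $\tilde\lambda^1:[0,T]\to B$. For $k=1,2,\dots$:

\smallskip
\noindent\textbf{Step 1.} Let $x^k$ be a global minimizer of $\int_0^TL_{\rho_k}(x(t),\tilde\lambda^k(t),t)\,dt$ over $L^\infty$. Let $z^k(t)$ be its residual and $e_k=\|z^k\|_\infty$.

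\noindent\textbf{Step 2.} Put $\rho_{k+1}=\rho_k$ if $e_k\le\tau e_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

\noindent\textbf{Step 3.} Put $\lambda^k=\tilde\lambda^k+\rho_kz^k$ and $\tilde\lambda^{k+1}(t)=\proj_B\lambda^k(t)$.
\medskip

In the notation of \cite{MMO}, $z^k=(H^k,V^k)$. The norm on $\mathbb R^q$ used in $e_k$ affects only the constants below, and we take the Euclidean one. For equality constraints, $e_k$ is the uniform constraint violation.

By (A1) and (A2), the pointwise minimizers in Step 1 exist and lie in a fixed ball. They admit a measurable selection \cite[Thm.~14.37]{RW}. Hence $x^k$ exists, and $x^k(t)$ is a pointwise minimizer for almost every $t$. For smooth data, these iterates satisfy hypothesis (H3) of \cite{MMO} with zero error.

The next lemma is the classical reduction of \cite{R74}.

\begin{lemma}\label{reduction}
Let $x$ minimize $L_\rho(\cdot,\lambda,t)$, with residual $z$. Put $y=b+z$ and $\lambda^+=\lambda+\rho z$. Then $\phi(x,t)=W(y,t)$, and $z$ minimizes $\Psi(\zeta)=W(b+\zeta,t)+\lambda\cdot\zeta+\frac\rho2|\zeta|^2$. Consequently,
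\begin{equation}\label{prox}
W(y+\xi,t)\ge W(y,t)-\lambda^+\cdot\xi-\frac\rho2|\xi|^2\qquad\forall\,\xi\in\mathbb R^q .
\end{equation}
\end{lemma}

\begin{proof}
Minimize $\phi(x,t)+\frac\rho2|\zeta+\lambda/\rho|^2$ subject to $G(x,t)-b-\zeta\in K$. Minimizing first in $\zeta$ gives $L_\rho$, attained at the residual. Minimizing first in $x$ gives $\Psi(\zeta)+|\lambda|^2/(2\rho)$. Inequality \eqref{prox} is $\Psi(z+\xi)\ge\Psi(z)$.
\end{proof}

Our first lower bound holds for all multipliers at once.

\begin{theorem}\label{free}
Suppose that a moving $\sigma_i$ has $\alpha_i<2$ and a nonconvex profile. The profile is always nonconvex if $\alpha_i<1$. Then there is $c>0$ such that, for every large $\bar\rho$, there is a closed interval $J\subset[0,T]$ of length $c\bar\rho^{-1/(2-\alpha_i)}$ with the following property. For all $t\in J$, all $\rho\le\bar\rho$ and all $\lambda$, every minimizer of $L_\rho(\cdot,\lambda,t)$ has residual
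$$
|z|\ge c\bar\rho^{-1/(2-\alpha_i)} .
$$
\end{theorem}

\begin{proof}
If $\alpha_i<1$, then $f$ is not Lipschitz near $0$, so it is not convex. Write $\sigma=\sigma_i$, $t_*=\sigma(b)$ and $\nu=\nabla\sigma(b)\neq0$.

There are $s_0,s_1$ and $s_2=2s_1-s_0$, with $s_1,s_2\ne0$, such that $f(s_0)+f(s_2)<2f(s_1)$. For $\alpha_i>0$ this holds because $f$ is continuous and not convex. For $\alpha_i=0$, lower semicontinuity of $W(\cdot,t_*)$ gives $c_\pm\ge0$. We then take $s_0=0$ and $s_1=\pm1$, on a side where $c_\pm>0$.

Let $\eta,\varepsilon>0$ be small. Suppose that $|t-t_*-\varepsilon s_1|\le\eta\varepsilon$ and that a minimizer has residual $|z|\le\eta\varepsilon$. For $y=b+z$ we have $t-\sigma(y)=\varepsilon(s_1+O(\eta))$. Choose $\xi$ parallel to $\nu$, with $|\xi|\le C_1\varepsilon$, such that $t-\sigma(y+\xi)=\varepsilon s_0$ exactly. Then $t-\sigma(y-\xi)=\varepsilon(s_2+O(\eta+\varepsilon))$.

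The profile is continuous at $s_1$ and $s_2$, and the second difference of $A$ is $O(\varepsilon^2)$. By \eqref{normal} and \eqref{E2}, for a fixed small $\eta$ and all small $\varepsilon$,
$$
W(y+\xi,t)+W(y-\xi,t)-2W(y,t)\le-c_1\varepsilon^{\alpha_i}.
$$
Adding \eqref{prox} for $\xi$ and $-\xi$ bounds the left side below by $-\bar\rho C_1^2\varepsilon^2$. This is a contradiction when $\varepsilon^{2-\alpha_i}=c_1/(2C_1^2\bar\rho)$.
\end{proof}

\begin{corollary}\label{mesh}
Under the hypothesis of Theorem \ref{free}, run Algorithm 1 on the nodes of a grid of $[0,T]$ with small mesh size $\Delta$, using any rule for the multipliers. Then $\sup_k\rho_k\ge c\Delta^{-(2-\alpha_i)}$.
\end{corollary}

\begin{proof}
Choose $\bar\rho$ so that $J$ has length $\Delta$. Then $J$ contains a node. If all $\rho_k\le\bar\rho$, the residuals at that node stay away from zero. But bounded penalty parameters force $e_k\to0$ by Step 2.
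\end{proof}

We now state the main result. Its constants $c,C$ may depend on the run of the algorithm, but not on $k$.

\begin{theorem}\label{main}
Assume (A1) and (A2), and let $b$ be regular, with $\alpha=\alpha(b)$. If $\alpha>1$, assume that $M,N>\|\bar\lambda\|_\infty$. There is $\rho_*$, depending only on the problem, $b$, $M$ and $N$, such that every run of Algorithm 1 has $e_k\to0$ and satisfies the following.
\begin{itemize}
\item[(i)] If $\alpha=2$, then for all large $k$ we have $\rho_{k+1}=\rho_k$, $e_k\le\tau e_{k-1}$ and $\|\lambda^k-\bar\lambda\|_\infty\le Ce_k$.
\item[(ii)] If $\alpha<2$, then $e_k\le C\rho_k^{-1/(2-\alpha)}$ for all large $k$.
\item[(iii)] Let $\alpha<2$. If $\alpha\ge1$, assume also that $\tilde\lambda^1$ is Lipschitz and $\rho_1\ge\rho_*$. Then
$$
e_k\ge c\rho_k^{-1/(2-\alpha)}\quad\text{for all large }k,
$$
and there is $n_0$ such that $\rho_{k+n_0}\ge\gamma\rho_k$ for all $k$.
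\end{itemize}
The assumptions on $\tilde\lambda^1$ and $\rho_1$ can be omitted if some moving $\sigma_i$ with $\alpha_i=\alpha$ has a nonconvex profile.
\end{theorem}

\begin{proof}
Put $\beta=\alpha-1$ and $S_k=\rho_1+\dots+\rho_k$. For $\alpha<2$ put $\theta=1/(2-\alpha)$. We discard a null set of times, so that Lemma \ref{reduction} and $|z^k(t)|\le e_k$ hold for all $k$ and all remaining $t$.

\medskip
\noindent\textit{Upper bounds.} The inequality $\Psi(z)\le\Psi(0)$ and the boundedness of $B$ give, for $z=z^k(t)$,
\begin{equation}\label{compare}
\frac{\rho_k}2|z|^2\le W(b,t)-W(b+z,t)+C|z| .
\end{equation}
By \eqref{below}, the right side is at most $C+|z|^2/4$. Hence
\begin{equation}\label{half}
e_k\le C\rho_k^{-1/2}\quad\text{whenever }\rho_k\ge1,
\end{equation}
where $C$ depends only on the problem, $b$ and $B$. So $e_k\to0$ if $\rho_k\to\infty$. Otherwise $e_k\to0$ by Step 2. This also proves (ii) for $\alpha=0$. For $0<\alpha\le1$ and large $k$, Lemma \ref{holder} bounds the right side of \eqref{compare} by $C|z|^\alpha$, which proves (ii).

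Let $\alpha>1$ and let $k$ be large. By \eqref{prox} and Lemma \ref{holder},
\begin{equation}\label{grad}
\lambda^k(t)=-\nabla_yW(b+z^k(t),t),\qquad \|\lambda^k-\bar\lambda\|_\infty\le Ce_k^\beta .
\end{equation}
The last $m$ components of $\lambda^k$ are nonnegative, and $M,N>\|\bar\lambda\|_\infty$. Thus $\tilde\lambda^{k+1}=\lambda^k$ for large $k$, and
\begin{equation}\label{rec}
\rho_kz^k=\lambda^k-\lambda^{k-1},\qquad \rho_ke_k\le C(e_k^\beta+e_{k-1}^\beta).
\end{equation}
If $\alpha=2$ and $\rho_k\to\infty$, then \eqref{rec} gives $e_k\le\tau e_{k-1}$ for all large $k$, contradicting Step 2. This proves (i).

If $1<\alpha<2$, put $X_k=\rho_k^\theta e_k$. Since $\theta-1=\theta\beta$ and $\rho_k\le\gamma\rho_{k-1}$, we get $X_k\le C(X_k^\beta+X_{k-1}^\beta)$. As $\beta<1$, this implies $X_k\le\max\{X_{k-1},C\}$, which completes (ii).

\medskip
\noindent\textit{Division into cases.} Assume the hypotheses of (iii). We shall first prove that
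\begin{equation}\label{goal}
e_k\ge cS_k^{-\theta}\quad\text{for all large }k .
\end{equation}
Fix a moving $\sigma=\sigma_i$ with $\alpha_i=\alpha$, with a nonconvex profile if there is one. Put $t_*=\sigma(b)$ and $\nu=\nabla\sigma(b)$. If $f$ is nonconvex, Theorem \ref{free} and $e_k\to0$ give $\rho_k\to\infty$. The same theorem then gives $e_k\ge c\rho_k^{-\theta}\ge cS_k^{-\theta}$.

Suppose that $f$ is convex. Then $\alpha\ge1$ and $c_++c_->0$. If $\alpha>1$, we also have $c_\pm\ge0$. Inspecting the leading term of $E$ on each side, with Theorem \ref{structure}(d), leaves three possibilities:
\begin{itemize}
\item[(C1)] $\alpha=1$;
\item[(C2)] $\alpha>1$, and $\partial_s^2E\ge-C$ near $(b,0)$ for $s\ne0$;
\item[(C3)] $\alpha>1$, and the leading term is a positive multiple of $|s|^\alpha$ on one side and a negative multiple of $|s|^{\alpha'}$ on the other, where $\alpha<\alpha'<2$.
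\end{itemize}
For $\alpha=1$, let $\partial_sE(y,0)$ denote the interval $[-R^-(y,0),R^+(y,0)]$ between the one-sided derivatives. Let $y=b+z^k(t)$ and $s=t-\sigma(y)$. If $(y,t)$ is near $(b,t_*)$, taking directional derivatives in \eqref{prox} gives
\begin{equation}\label{mult}
\lambda^k(t)=\Lambda(y,t)+\pi\nabla\sigma(y)\quad\text{for some }\pi\in\partial_sE(y,s).
\end{equation}
Here $\Lambda(y,t)=-\nabla_yA(y,t)-(\nabla_yE)(y,t-\sigma(y))$. By \eqref{E1}, $\Lambda$ is Lipschitz and $\pi$ is bounded.

\medskip
\noindent\textit{Cases (C1) and (C2): the multiplier steepens slowly.} By \eqref{half}, a large $\rho_*$ keeps $b+z^k(t)$ in any prescribed neighborhood of $b$ for all $k\ge1$. Fix $k$ and two times $t,t'$ near $t_*$. Let $\Delta$ denote the value of a quantity at $t$ minus its value at $t'$, and put $D=|\Delta z^k|+|\Delta t|$. Until \eqref{steep}, the constants depend only on the problem and $b$.

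Let $\hat\nu$ be the mean of $\nabla\sigma$ on the segment from $y'$ to $y$. Then $|\hat\nu|\ge|\nu|/2$ and, by \eqref{mult},
\begin{equation}\label{diff}
\Delta s=\Delta t-\hat\nu\cdot\Delta z^k,\qquad \Delta\lambda^k=\Delta\pi\,\hat\nu+O(D).
\end{equation}
In case (C2), $\partial_sE$ is Lipschitz in $y$ and $\partial_s^2E\ge-C$. Therefore
\begin{equation}\label{mono}
\Delta\pi\,\Delta s\ge-CD^2 .
\end{equation}

Consider case (C1). Up to errors that vanish as the neighborhoods shrink, $\pi$ lies in $[-c_-,c_+]$, equals $c_+$ for $s>0$, and equals $-c_-$ for $s<0$. If $s>s'$, then $s>0$ or $s'<0$, so $\pi-\pi'$ is nonnegative up to such an error. Thus $\Delta\pi\,\Delta s<0$ forces $|\Delta\pi|$ to be small. By \eqref{diff}, we can fix the neighborhoods so that either \eqref{mono} holds or
\begin{equation}\label{small}
|\Delta\lambda^k|\le\eta_0:=\tfrac14(c_++c_-)|\nu| .
\end{equation}

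Suppose that \eqref{mono} holds, and put $w=\Delta z^k-\hat\nu\,\Delta t/|\hat\nu|^2$. Then $\hat\nu\cdot w=-\Delta s$, $|w|\le CD$ and $D\le C(|w|+|\Delta t|)$. Hence
$$
\Delta\lambda^k\cdot w=-\Delta\pi\,\Delta s+O(D^2)\le C_2(|w|^2+|\Delta t|^2).
$$
Take $\rho_*\ge\max\{1,2C_2\}$. Then
$$
|\Delta\lambda^k|^2=|\Delta\lambda^k-\rho_kw|^2+2\rho_k\Delta\lambda^k\cdot w-\rho_k^2|w|^2
\le|\Delta\lambda^k-\rho_kw|^2+2C_2\rho_k|\Delta t|^2 .
$$
Since $\Delta\lambda^k-\rho_kw=\Delta\tilde\lambda^k+\rho_k\hat\nu\,\Delta t/|\hat\nu|^2$, we obtain
\begin{equation}\label{steep}
|\Delta\lambda^k|\le|\Delta\tilde\lambda^k|+C\rho_k|\Delta t| .
\end{equation}
The projection onto $B$ is nonexpansive and $\tilde\lambda^1$ is Lipschitz. Induction with \eqref{small} and \eqref{steep} therefore yields
\begin{equation}\label{lip}
|\lambda^k(t)-\lambda^k(t')|\le\chi\eta_0+CS_k|t-t'|,
\end{equation}
where $\chi=1$ in case (C1) and $\chi=0$ in case (C2).

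Now take $t=t_*+r$ and $t'=t_*-r$, with $C_3e_k<r<r_0$. For $C_3$ large, both $s$ and $-s'$ lie in $[r/2,2r]$. By \eqref{E2},
$$
\Delta\pi\ge(c_++c_-)(r/2)^\beta-o(r^\beta).
$$
Also $D=O(r)=o(r^\beta)$. For $r_0$ small, \eqref{diff} thus gives $|\Delta\lambda^k|\ge2\eta_0(r/2)^\beta$. Recall that $\beta=0$ when $\chi=1$. Comparison with \eqref{lip} gives $r^{1-\beta}\ge c/S_k$ for almost every $r\in(C_3e_k,r_0)$. This interval is nonempty for large $k$, and letting $r$ decrease to $C_3e_k$ proves \eqref{goal}.

\medskip
\noindent\textit{Case (C3): passage to the singular time.} Reversing time if necessary, we may assume that the negative term is on the side $s<0$. Near $(b,0)$, the derivative $\pi=\partial_sE(y,s)$ is then comparable to $s^\beta$ for $s\ge0$ and to $|s|^{\alpha'-1}$ for $s\le0$. With $s^+=\max\{s,0\}$, it follows that
\begin{equation}\label{pi}
0\le\pi\le C|s|^\beta,\qquad s^+\le C\pi^{1/\beta},\qquad |s|=o(\pi)\ \text{ as } s\to0 .
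\end{equation}

By a diagonal argument, choose times $t_j\to t_*$ such that $z^k(t_j)\to\zeta_k$ for every $k$. For large $k$, put
$$
w_k=|\zeta_k|\le e_k,\quad s_k=t_*-\sigma(b+\zeta_k),\quad \pi_k=\partial_sE(b+\zeta_k,s_k),\quad \mu_k=-\nabla_yW(b+\zeta_k,t_*).
$$
Both $W$ and $\nabla_yW$ are continuous near $(b,t_*)$. So \eqref{grad}, \eqref{rec} and \eqref{mult} give
\begin{equation}\label{limit}
\rho_k\zeta_k=\mu_k-\mu_{k-1},\qquad \mu_k=-\nabla_yA(b,t_*)+\pi_k\nu+O(w_k).
\end{equation}
Moreover, \eqref{prox} holds for small $\xi$ at $(b+\zeta_k,t_*)$, with $\lambda^+=\mu_k$ and $\rho=\rho_k$.

Apply it with $\xi=r\nu-\zeta_k$, where $r\ge w_k$ is small. The point $b+r\nu$ has $s=-r|\nu|^2+O(r^2)$, so $E\le-cr^{\alpha'}$ there. Since $|E(b+\zeta_k,s_k)|\le Cw_k^\alpha$ and $\pi_k\le Cw_k^\beta$, we obtain
$$
cr^{\alpha'}\le Cw_k^\beta r+C\rho_kr^2 .
$$
Take $r=c_0\rho_k^{-1/(2-\alpha')}$, with $c_0$ small. Then either $w_k>r$ or $w_k^\beta\ge cr^{\alpha'-1}$. Thus, for some $L>0$,
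\begin{equation}\label{gap}
w_k\ge c\rho_k^{-L}\ge c\gamma^{-Lk}\quad\text{for all large }k .
\end{equation}
Since $w_k\to0$, it follows that $\rho_k\to\infty$.

\medskip
\noindent\textit{Case (C3): the multiplier error decays slowly.} From \eqref{limit},
$$
\rho_k\zeta_k=(\pi_k-\pi_{k-1})\nu+O(w_k+w_{k-1}),\qquad s_k=-\nu\cdot\zeta_k+O(w_k^2),
$$
and $\rho_kw_k$ is bounded. Taking the components orthogonal and parallel to $\nu$ gives, for large $k$,
\begin{align}
w_k&\le C|s_k|+Cw_{k-1}/\rho_k,\label{w}\\
\pi_k-\pi_{k-1}&\ge-\rho_ks_k/|\nu|^2-C_4(w_k+w_{k-1}).\nonumber
\end{align}
Put $Q_k=\pi_k-3C_4w_k$. Then
$$
Q_k-Q_{k-1}\ge-\rho_ks_k/|\nu|^2-4C_4w_k+2C_4w_{k-1}.
$$
For large $k$, \eqref{w} gives $4C_4w_k\le C|s_k|+C_4w_{k-1}$. Since $\rho_k\to\infty$, we also have $\rho_ks_k/|\nu|^2+C|s_k|\le2\rho_ks_k^+/|\nu|^2$. By \eqref{pi},
\begin{equation}\label{Q}
Q_k\ge Q_{k-1}+C_4w_{k-1}-C\rho_k\pi_k^{1/\beta}.
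\end{equation}

We claim that $Q_k\ge\pi_k/2>0$ for all large $k$. Suppose first that $Q_k<0$ for all large $k$. Then $|s_k|=o(w_k)$ by \eqref{pi}, so \eqref{w} gives $w_k/w_{k-1}\to0$. This contradicts \eqref{gap}. Hence $Q_{k-1}\ge0$ for arbitrarily large $k$.

Part (ii) gives $\pi_k\le C\rho_k^{-\theta\beta}$, so $\rho_k\pi_k^{1/\beta}\le C\pi_k$. If $k$ is large and $Q_{k-1}\ge0$, then \eqref{Q} yields $0<w_{k-1}\le C\pi_k$. By \eqref{w} and \eqref{pi}, $w_k=o(\pi_k)$, and so $Q_k\ge\pi_k/2>0$. The claim follows by induction.

Put $\kappa=1/\beta-1>0$. Now \eqref{Q} gives $Q_{k-1}\le Q_k+C\rho_kQ_k^{1+\kappa}$. The function $Q\mapsto Q^{-\kappa}$ is decreasing and convex, so
$$
Q_{k-1}^{-\kappa}\ge Q_k^{-\kappa}-\kappa C\rho_k .
$$
Summation gives $Q_k^{-\kappa}\le CS_k$. Since $Q_k\le\pi_k\le Ce_k^\beta$ and $\kappa\beta=1/\theta$, this proves \eqref{goal}.

\medskip
\noindent\textit{Growth of the penalty parameter.} If $\rho_k$ were bounded, $e_k$ would decay geometrically while $S_k$ grew linearly. This contradicts \eqref{goal}. So the indices split into finite blocks on which $\rho_k$ is constant. Let $n_j$ be the length of the $j$-th block, and let $\Sigma_j\ge1$ be the value of $S_k/\rho_k$ at its last index. Then
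$$
\Sigma_j=\Sigma_{j-1}/\gamma+n_j .
$$
If the block starts at $k$ and $n_j\ge2$, Step 2 gives $e_{k+n_j-2}\le\tau^{n_j-2}e_k$. For large $j$, (ii) and \eqref{goal} then give $c\Sigma_j^{-\theta}\le C\tau^{n_j-2}$. Thus $n_j\le C+C\log\Sigma_j$.

Whenever $\Sigma_j\ge\Sigma_{j-1}$, it follows that $(1-1/\gamma)\Sigma_j\le C+C\log\Sigma_j$. Hence $\Sigma_j$ is bounded, and so is $n_j$. Therefore $S_k\le C\rho_k$, and \eqref{goal} gives (iii).
\end{proof}

\begin{remark}
Some restriction on the parameters is necessary. If $W(\cdot,t)$ is convex and $\tilde\lambda^1=\bar\lambda$, then $z^k=0$ for all $k$. So the lower bound cannot hold for every measurable initial multiplier. Also, $\lambda^k(t)\to\bar\lambda(t)$ almost everywhere, by \eqref{prox} and Theorem \ref{structure}(a). If $\bar\lambda(t)\notin B$ on a set of positive measure, then $\rho_kz^k=\lambda^k-\tilde\lambda^k$ gives $e_k\ge c/\rho_k$ for large $k$. So the upper bounds for $\alpha>1$ need wide safeguards.
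\end{remark}

\begin{remark}
Lemma \ref{reduction} gives $\phi(x^k(t),t)\to V_b(t)$ almost everywhere. The iterates are bounded and $e_k\to0$, so every cluster point of $x^k(t)$ solves the program at time $t$. If that solution is unique for almost every $t$, the whole sequence converges almost everywhere to the solution of $(\mathrm{CTP}_b)$. The convergence and feasibility assumed in \cite[Thm.~4.1]{MMO} then hold.
\end{remark}

\section{Applications}\label{appl}

If the data do not depend on $t$, then $V_b$ is constant and $\alpha=2$. Theorem \ref{main}(i) then gives the expected finite-dimensional behavior. The following examples show what changes when the data depend on time. All of them satisfy (A1) and (A2). Those with $T=1$ have explicit value functions, which show that every indicated $b$ is regular.

\begin{example}[Every exponent occurs]
Let $T=1$, and let $j,l$ be positive integers with $j<2l$. Take $\phi=x^{2j}$ and $g=t-x^{2l}$, with $x\in\mathbb R$. Then
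$$
W(y,t)=\max\{t-y,0\}^{j/l},
$$
so $\alpha(b)=j/l$ for all $b\in(0,1)$.

For $\alpha=0$, take $\phi=x$, $h=x^3-3x-t$ and $b\in(1,2)$. Here $W(y,t)$ is the least real root of $x^3-3x=t+y$. It jumps from $-1$ to $2$ at the moving time $t=2-y$. For every choice of the parameters, the uniform constraint violation has the exact order $\rho_k^{-1/2}$. This includes $M=0$, the quadratic penalty method, so the multipliers do not improve the order.
\end{example}

\begin{example}[Pointwise regularity does not help]
Let $T=1$ and $|b|<\frac12$, and consider
$$
\text{minimize }\int_0^1x(t)\Big(x(t)^2+t-\frac32\Big)\,dt
\quad\text{subject to}\quad x(t)^2-1=b\ \text{ a.e.}
$$
The solution is unique and its multiplier is bounded. At every feasible point the constraint gradient has modulus $2\sqrt{1+b}$ and the critical cone is $\{0\}$. Thus linear independence and second-order sufficiency hold uniformly in $t$. However,
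$$
W(y,t)=-\sqrt{1+y}\,\big|t-\tfrac12+y\big| ,
$$
so $\alpha=1$ and the profile is nonconvex. For every choice of the parameters, $\rho_k\to\infty$ and the uniform violation has the exact order $1/\rho_k$. On a fine grid of mesh size $\Delta$, the penalty parameter reaches at least $c/\Delta$.
\end{example}

\begin{example}[Linear programs]
Let $\phi$ and $G$ be affine in $x$, with (A1) and (A2) in force. Then $W(\cdot,t)$ is polyhedral. Restricting \eqref{normal} at $t=\sigma_i(b)$ to the line through $b$ with direction $\nabla\sigma_i(b)$ shows that $\alpha_i\in\{1,2\}$. Take a regular $b$, wide safeguards, a constant initial multiplier and $\rho_1\ge\rho_*$. Then the penalty parameter is bounded if and only if $V_b$ has no corner at a movable time.

The simplest instance has $T=1$, $\phi=x$ and $g=(-x,\,t-x)$. Here $V_b(t)=\max\{-b_1,\,t-b_2\}$, so $\alpha=1$ whenever $0<b_2-b_1<1$.

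The same happens next to the linear test problem \cite[Example 5.4]{MMO}. For $1<t\le2$, its perturbed version minimizes $-(t-1)x_1-x_2$ subject to
$$
-x_2\le b_1,\quad -x_1\le b_2,\quad x_1-x_2\le b_3,\quad x_1+x_2\le3+b_4,\quad x_2\le\psi(t),
$$
where $\psi(t)=\frac14+\frac58t+b_5$. For small $b$,
$$
V_b(t)=-\psi(t)-(t-1)\min\{\psi(t)+b_3,\ 3+b_4-\psi(t)\}.
$$
If $b_4<b_3+2b_5$, this function has a corner at the movable time $2+\frac45(b_4-b_3-2b_5)$. For almost every such small $b$, with a constant initial multiplier and $\rho_1\ge\rho_*$, we therefore have $\rho_k\to\infty$ and $e_k\asymp1/\rho_k$.
\end{example}

\section{Conclusion}\label{concl}

For coercive subanalytic problems with a generic right-hand side, the convergence theory of \cite{MMO} can be sharpened to an exact rate when the subproblems are solved globally. Under the parameter conditions of Theorem \ref{main}, the penalty parameter is bounded precisely when $\alpha=2$. Otherwise the residual has order $\rho_k^{-1/(2-\alpha)}$. The slower regimes persist on open sets of right-hand sides.

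The lower bounds also limit any guarantee for a class of inexact methods that admits exact solutions of the subproblems. The upper bounds have not been proved for merely stationary or inexact solutions. The exact rate at exceptional right-hand sides, which may include $b=0$ in a given model, is not determined here.

\end{document}
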